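\documentclass[11pt]{article}
\usepackage[margin=2.5cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{On Private Online Frank-Wolfe:\\
An Elementary Proof of the Guarantees in $\ell_p$-Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
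\maketitle

\begin{abstract}
Differentially private stochastic convex optimization on a data stream asks for an
accurate parameter after every sample, with the whole sequence of parameters kept
private. Han, Liang, Liang, Wang, Yao and Zhang solved this problem for smooth losses
in $\ell_p$-geometry, $1<p\le\infty$, with an online Frank-Wolfe algorithm whose rate is
optimal up to logarithms when $1<p\le2$. We give a short, self-contained proof of their
theorem, for the same algorithm and under the same assumptions. Privacy follows from one
pointwise inequality between three densities, with no composition theorem and no R\'enyi
divergence. The high-probability risk bound needs only the scalar Azuma--Hoeffding
inequality and Markov's inequality. The proof also shows that the noise variance can be
divided by $\log n$, and a counting argument turns the convex rate into the strongly
convex one.
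\end{abstract}

\section{Introduction}

In stochastic convex optimization (SCO) one minimizes a convex population loss
$F(\theta)=\E_{x\sim P}f(\theta,x)$ over a set $\cC\subset\R^d$, using independent
samples $x_1,\dots,x_n$ from $P$. With \emph{streaming data} and \emph{continual
release}, the samples arrive one at a time and a parameter is published after each of
them. Every published parameter should have small excess risk, and differential privacy
(DP) must hold for all of them jointly.

\citet{han} proposed a tree-based online Frank-Wolfe algorithm, DP-TOFW, for this task.
Their main result (Theorems 3.1 and 3.2 there) is that, for $1<p\le\infty$, it is
$(\eps,\delta)$-DP and satisfies, with high probability,
\begin{equation}\label{eq:rate}
F(\theta_t)-\min_{\cC}F=\tilde O\Big(\sqrt{\frac{\kappa}{t}}+\frac{\sqrt{\kappa d}}{t\eps}\Big)
\qquad\text{for all }t\le n,
\end{equation}
where $\kappa$ is the regularity constant of the dual norm. Their analysis imports the
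generalized Gaussian mechanism of \citet{bgn} and the vector martingale inequality of
\citet{jn}, and it composes privacy losses adaptively along a binary tree. This paper
proves the result without these tools. Table~\ref{tab} compares the two proofs.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab}
\begin{tabular}{lll}
\toprule
Step & \citet{han} & This paper\\
\midrule
Adaptive gradients & composition over tree nodes & one conditioning\\
Privacy of the noise & cited mechanism (R\'enyi divergence) & a pointwise inequality\\
Size of the noise & Gamma law, sub-Gamma tail & a change of scale\\
Sampling error & Juditsky--Nemirovski inequality & scalar Azuma--Hoeffding\\
Strong convexity & two-case induction with a threshold time & counting\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contributions}

We use the regularity of the norm only through the second-moment inequality
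\eqref{eq:pyth}, which in the Euclidean case is Pythagoras' theorem. It yields both
privacy and concentration.

\paragraph{Privacy.}
Suppose two datasets differ in the $i$-th sample, and fix the noise at every tree node
that does not cover $i$. The entire run is then a fixed function of a single noisy
vector. Applying \eqref{eq:pyth} to a two-valued random variable gives
$\pi\le e^{\eps}\pi'+\delta\pi''$ pointwise, where $\pi$ and $\pi'$ are the densities of
this vector under the two datasets and $\pi''$ is a third translate. Integrating gives
the definition of DP.

\paragraph{General convexity.}
By \eqref{eq:pyth}, an explicit $1$-Lipschitz function of the accumulated sampling error
is a real supermartingale. This reduces the tail bound to the scalar case, for all $p$ at
once. The resulting risk bound has explicit constants and implies Theorem 3.2 of
\citet{han}.

\paragraph{Strong convexity.}
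When the loss is strongly convex and the minimizer is interior, we show that the excess
risk is at most a multiple of the \emph{square} of the convex bound.
Remark~\ref{rem:sc} compares this with Theorem 3.3 of \citet{han}. Their separate
algorithms for $p=1$ and for bandits are not treated here.

\subsection{Other Related Work}

\textbf{Private Optimization with Recursive Gradients:}
We keep from \citet{han} the algorithm, the bound on its increments, the split of the
gradient error into a martingale and tree noise, and the standard Frank-Wolfe descent
step. The gradient estimator comes from \citet{xie}, and the use of a ball around an
interior minimizer from \citet{gm} and \citet{lafond}. The closest alternative analysis
is that of \citet{ztc}, who pass similar private gradient sums to an online learner.
Their theorem for general norms holds in expectation. It uses R\'enyi composition over
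the tree, and takes as inputs a regret bound and a R\'enyi-private noise distribution.
\citet{bgn} obtain high-probability bounds with large batches, relying on their mechanism
and on \citet{jn}.

\smallskip\noindent
\textbf{Continual Release:}
The tree mechanism is due to \citet{dnpr} and \citet{css}. For Gaussian noise, privacy on
adaptive streams is studied by \citet{jrss} and \citet{denisov}, and our conditioning step
is a direct form of the simulation idea of the former. Smoothness of the squared norm also
drives the R\'enyi bound of \citet{bgn}. Our density inequality is a pointwise substitute
for that bound together with the conversion of \citet{mironov}.

\smallskip\noindent
\textbf{Martingales in Normed Spaces:}
\citet{pinelis} proved tail bounds for smooth norms. Up to a factor $\sqrt2$, the
statement of our Lemma~\ref{lem:mart} is a case of Theorem 2.1(iii) of \citet{jn}, whose
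proof first constructs an equivalent smooth norm. \citet{rs} reduce such bounds to scalar
ones through regret bounds for mirror descent. Our proof follows the method of
\citet{burkholder} in exhibiting a special function, and needs neither a renorming nor
an online algorithm.

\section{Preliminaries}

\paragraph{Notations.}
Let $1<p\le\infty$ and $1/p+1/q=1$. The set $\cC\subset\R^d$ is compact and convex, with
$\ell_p$-diameter $D>0$. Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$,
$m=\lceil\log_2n\rceil+1$, $\eps>0$ and $\alpha,\delta\in(0,1)$. The symbol $\lesssim$
hides absolute constants, and in such bounds each logarithm is read as at least $1$. The
symbol $\tilde O$ also hides the constants of Assumption~\ref{as:basic}, $D$, and
logarithms of $n$, $1/\alpha$ and $1/\delta$.

\subsection{SCO with Streaming Data}

Let $\theta^*$ minimize $F$ over $\cC$. The assumptions are those of \citet{han}. The
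first is always in force, and the second is used only for the strongly convex bounds.

\begin{assumption}\label{as:basic}
$F$ is convex, and for all $\theta,\theta'\in\cC$ and all $x$,
\[
\|\nabla f(\theta,x)-\nabla f(\theta',x)\|_q\le\beta\|\theta-\theta'\|_p,\quad
\|\nabla f(\theta,x)-\nabla F(\theta)\|_q\le G,\quad
\|\nabla f(\theta,x)\|_q\le L.
\]
\end{assumption}

\begin{assumption}\label{as:sc}
$F$ is $\mu$-strongly convex on $\cC$ with respect to $\|\cdot\|_p$, where $\mu>0$, and
$\cC$ contains the $\ell_p$-ball of radius $\gamma>0$ around $\theta^*$.
\end{assumption}

We use the scalar Azuma--Hoeffding inequality \citep{hoeffding,azuma} in the following
standard form. If $(Y_i)$ is a real supermartingale for a filtration $(\cF_i)$, and each
$Y_i$, $i\ge1$, lies within $c$ of some $\cF_{i-1}$-measurable variable, then
\begin{equation}\label{eq:azuma}
\PP\big(Y_t>Y_0+c\sqrt{2ty}\big)\le e^{-y}\qquad(y>0).
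\end{equation}

\subsection{Differential Privacy}

\begin{definition}[Differential Privacy]
An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if
$\PP(\mathcal A(\mathcal D)\in\mathcal E)\le
e^\eps\,\PP(\mathcal A(\mathcal D')\in\mathcal E)+\delta$
whenever $\mathcal E$ is measurable and $\mathcal D,\mathcal D'$ differ in one sample.
\end{definition}

\begin{definition}[Regular Norm, \citealp{jn}]\label{def:reg}
The norm $\|\cdot\|_q$ is $\kappa$-regular with associated norm $\|\cdot\|_+$ if, for some
$\kappa_+\in[1,\kappa]$ and all $z,u\in\R^d$,
\[
\|z+u\|_+^2\le\|z\|_+^2+\langle\nabla\|z\|_+^2,u\rangle+\kappa_+\|u\|_+^2,
\qquad
\|u\|_q^2\le\|u\|_+^2\le\frac{\kappa}{\kappa_+}\|u\|_q^2.
\]
\end{definition}

Fix any such $\kappa$ and $\|\cdot\|_+$; the usual choices are recalled in
Section~\ref{sec:main}. Taking expectations removes the linear term. Hence, for every
$z\in\R^d$ and every bounded random vector $\xi$ with $\E\xi=0$,
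\begin{equation}\label{eq:pyth}
\E\|z+\xi\|_+^2\le\|z\|_+^2+\kappa\,\E\|\xi\|_q^2 .
\end{equation}
The proofs use only \eqref{eq:pyth} and $\|\cdot\|_q\le\|\cdot\|_+$.

\section{The DP Online Frank-Wolfe Algorithm}\label{sec:main}

This section states the algorithm and its guarantees. All proofs are in
Appendix~\ref{app}.

\subsection{\texorpdfstring{$\ell_p$-setup for $1<p\le\infty$}{lp-setup}}

The nodes of the tree are the dyadic intervals
$I=\{j2^l+1,\dots,(j+1)2^l\}\subseteq[n]$, with integers $j,l\ge0$. Each index lies in at
most $m$ of them. The binary expansion of $t$ gives a partition $\Pi_t$ of $[t]$ into at
most $m$ of them. Each node carries a noise vector $Z_I$ with density proportional to
$\exp(-\|z\|_+^2/(2\sigma^2))$. These vectors are independent of each other and of the
data. The tree mechanism adds $N_t=\sum_{I\in\Pi_t}Z_I$ to the $t$-th partial sum.

\begin{algorithm}[ht]
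\caption{DP-TOFW \citep{han}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} noise level $\sigma>0$ and a fixed point $\theta_0=\theta_1\in\cC$.
\FOR{$t=1$ \textbf{to} $n$}
\STATE $g_t=(t+1)\nabla f(\theta_t,x_t)-t\,\nabla f(\theta_{t-1},x_t)$.
\STATE $d_t=(g_1+\dots+g_t+N_t)/(t+1)$.
\STATE $v_t=\arg\min_{v\in\cC}\langle d_t,v\rangle$, with ties broken by a fixed measurable rule.
\STATE Release $\theta_{t+1}=\theta_t+(v_t-\theta_t)/(t+1)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each step uses one sample, two gradients and one linear minimization. On every dataset,
the update rule and Assumption~\ref{as:basic} give
\begin{equation}\label{eq:incr}
t\|\theta_t-\theta_{t-1}\|_p\le D,
\qquad
\|g_t\|_q\le L+\beta t\|\theta_t-\theta_{t-1}\|_p\le\beta D+L .
\end{equation}

\begin{theorem}[Privacy Guarantee]\label{thm:priv}
The sequence $(d_t,\theta_{t+1})_{t\in[n]}$ computed by Algorithm~\ref{alg} is
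$(\eps,\delta)$-DP if
\begin{equation}\label{eq:sigma}
\sigma^2\ge\frac{4m\kappa(\beta D+L)^2\big(\eps+2\log(1/\delta)\big)}{\eps^2}.
\end{equation}
\end{theorem}

The noise level chosen by \citet{han} is
\[
\sigma_+^2=8m^2\kappa(\beta D+L)^2\log(m/\delta)/\eps^2 .
\]
It satisfies \eqref{eq:sigma} whenever $\eps\le2m\log m$, which gives their Theorem 3.1.
(Some upper bound on $\eps$ is implicit there; see Remark~\ref{rem:eps}.) If
$\eps\le2\log m$, and in particular if $\eps\le1$, then $\sigma_+/\sqrt m$ already
satisfies \eqref{eq:sigma}.

The gradient error has two random parts, which the next two lemmas control.

\begin{lemma}[Tree Noise]\label{lem:noise}
For $t\in[n]$ and $y>0$, we have
$\PP\big(\|N_t\|_q>2\sigma\sqrt{m(md+y)}\big)\le e^{-y}$.
\end{lemma}

\begin{lemma}[Sampling Error]\label{lem:mart}
If $\xi_1,\dots,\xi_t$ are martingale differences in $\R^d$ with $\|\xi_i\|_q\le c$, then
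for $y>0$,
\[
\PP\Big(\|\xi_1+\dots+\xi_t\|_q>c\sqrt t\,\big(\sqrt\kappa+\sqrt{2y}\big)\Big)\le e^{-y}.
\]
\end{lemma}

From now on the samples are i.i.d.\ from $P$, and $\Lambda=\log(2n/\alpha)$.

\begin{proposition}\label{prop:grad}
With probability at least $1-\alpha$, for all $t\in[n]$,
\[
\|d_t-\nabla F(\theta_t)\|_q\le
\frac{(2\beta D+G)(\sqrt\kappa+\sqrt{2\Lambda})}{\sqrt{t+1}}
+\frac{L+2\sigma\sqrt{m(md+\Lambda)}}{t+1}.
\]
\end{proposition}

\begin{theorem}[Convergence Guarantee for General Convexity]\label{thm:cvx}
Let
\[
A=D(2\beta D+G)\big(\sqrt\kappa+\sqrt{2\Lambda}\big),\qquad
B=D\big(\beta D+L+2\sigma\sqrt{m(md+\Lambda)}\big).
\]
With probability at least $1-\alpha$, for all $t\in[n]$,
\[
F(\theta_t)-F(\theta^*)\le R_t:=\frac{2A}{\sqrt t}+\frac{B(1+\log t)}{t}.
\]
\end{theorem}

To compare with \citet{han}, take $\sigma=\sigma_+$ and $\eps\le2m\log m$. Then
$\beta D+L\le m\sigma$. Since also $\Lambda\le m+\log(1/\alpha)$, we get
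\begin{equation}\label{eq:compare}
R_t\lesssim
\frac{D(\beta D+G)\big(\sqrt\kappa+\sqrt{\log(n/\alpha)}\big)}{\sqrt t}
+\frac{D\sigma\sqrt{d+\log(1/\alpha)}\,\log n\,\log t}{t}.
\end{equation}
This implies their Theorem 3.2, which has $\sqrt{d\log(\log n/\alpha)}$ in place of
$\sqrt{d+\log(1/\alpha)}$. For the same reasons, \eqref{eq:compare} holds with
$\sigma=\sigma_+/\sqrt m$ when $\eps\le2\log m$.

\begin{remark}\label{rem:eps}
Theorems~\ref{thm:priv} and~\ref{thm:cvx} need no restriction on $\eps$, but the
statements in terms of $\sigma_+$ fail as $\eps\to\infty$. Take $\cC=[-1,1]$,
$\theta_1=0$ and $f(\theta,x)=x\theta$. If $x\in\{\pm1\}$, the sign of $\theta_2$ reveals
$x_1$ except with probability $e^{-\Omega(\eps^2)}$, which eventually violates
$(\eps,\delta)$-DP. If $x\equiv1$, then $\beta=G=0$ and the excess risk is at least $1/t$,
although $\sigma_+\to0$.
\end{remark}

\begin{theorem}[Convergence Guarantee for Strong Convexity]\label{thm:sc}
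Under Assumption~\ref{as:sc}, with probability at least $1-\alpha$, for all $t\in[n]$,
\[
F(\theta_t)-F(\theta^*)\le\frac{10R_t^2}{\mu\gamma^2}.
\]
\end{theorem}

\begin{remark}\label{rem:sc}
At $\sigma=\sigma_+$, the square of \eqref{eq:compare} has the factor
$\sigma_+^2\log^2n\log^2t\le\sigma_+^2\log^4n$ in its $t^{-2}$ term. This is the power of
$\log n$ carried by the induction that proves Theorem 3.3 of \citet{han}. Their printed
statement has $\sigma_+^2\log^3n$. We obtain that smaller bound at
$\sigma=\sigma_+/\sqrt m$, which is still private for $\eps\le2\log m$, and do not claim
it at $\sigma=\sigma_+$.
\end{remark}

\subsection*{Discussion of the case $1<p\le2$}

For $2\le r<\infty$ and $z\ne0$, concavity of $s\mapsto s^{2/r}$ and H\"older's inequality
bound the second derivative of $\|z\|_r^2$ in the direction $u$ by
\[
2(r-1)\|z\|_r^{2-r}\sum_j|z_j|^{r-2}u_j^2\le2(r-1)\|u\|_r^2
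\]
\citep[Example 3.2]{jn}. So for each $r\in[2,q]$, Definition~\ref{def:reg} holds with
$\|\cdot\|_+=\|\cdot\|_r$ and $\kappa=(r-1)d^{2/r-2/q}$. The choice $r=q$ gives
$\kappa=q-1$. When $2\le\log d\le q$, the choice $r=\log d$ allows
$\kappa=e^2(\log d-1)$. These are the constants used by \citet{han}. For fixed $p$, the
resulting rate \eqref{eq:rate} matches the lower bound of \citet{bgn} up to logarithms.

\subsection*{Discussion of the case $2<p\le\infty$}

Here Definition~\ref{def:reg} holds with $\|\cdot\|_+=d^{1/2-1/p}\|\cdot\|_2$,
$\kappa_+=1$ and $\kappa=d^{1-2/p}$. The rate \eqref{eq:rate} becomes
$\tilde O\big(d^{1/2-1/p}/\sqrt t+d^{1-1/p}/(t\eps)\big)$.

\subsection{From Excess Risk to Regret}

The bounds hold for all $t$ on one event, so they can be summed. With probability at
least $1-\alpha$, the regret $\sum_{t\le n}(F(\theta_t)-F(\theta^*))$ is at most
$4A\sqrt n+B(1+\log n)^2$. Under Assumption~\ref{as:sc} it is
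$\lesssim(A^2\log n+B^2)/(\mu\gamma^2)$. This recovers Corollaries 3.1 and 3.2 of
\citet{han}.

\section{Conclusions}

Both guarantees of DP-TOFW come from inequality \eqref{eq:pyth}. Applied to a two-valued
shift of the noise, it gives privacy. Applied to the sampling error under a square root,
it gives concentration. No other property of $\ell_p$ enters the proofs, so the three
theorems hold for every norm on $\R^d$ whose dual is $\kappa$-regular.

\appendix
\section{Proofs of Section~\ref{sec:main}}\label{app}

\subsection{Proof of Theorem~\ref{thm:priv}}

\begin{proof}
Let the two datasets differ in the $i$-th sample, and condition on all $Z_I$ with
$i\notin I$. For $t<i$, no interval of $\Pi_t$ contains $i$. So $d_1,\dots,d_{i-1}$ and
$\theta_0,\dots,\theta_i$ are now constants, equal in the two runs. The $i$-th increments
$g_i$ and $g_i'$ of the two runs are therefore constants too. By \eqref{eq:incr},
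$u=g_i'-g_i$ satisfies $\|u\|_q\le2(\beta D+L)$.

For $t\ge i$, exactly one $I\in\Pi_t$ contains $i$, and
\[
(t+1)d_t=(g_i+Z_I)+\sum_{j\le t,\ j\ne i}g_j+\sum_{J\in\Pi_t\setminus\{I\}}Z_J .
\]
The last sum is fixed. For $j\ne i$, the vector $g_j$ is the same function of
$(\theta_{j-1},\theta_j)$ in both runs. By induction on $t$, there is one measurable map
$\Psi$ such that the two outputs are
\[
\Psi\big((g_i+Z_I)_{I\ni i}\big)\qquad\text{and}\qquad
\Psi\big((g_i+u+Z_I)_{I\ni i}\big).
\]

For $s\in\R$, let $\pi_s$ be the density of $(g_i+su+Z_I)_{I\ni i}$. With a constant that
does not depend on $s$,
\[
\log\pi_s(w)=\mathrm{const}-\frac1{2\sigma^2}\sum_{I\ni i}\|w_I-g_i-su\|_+^2 .
\]
Put $\lambda=2\log(1/\delta)/\eps$. Let $S$ equal $1$ with probability
$\lambda/(1+\lambda)$ and $-\lambda$ otherwise, so that $\E S=0$ and $\E S^2=\lambda$.
Apply \eqref{eq:pyth} with $\xi=-Su$ to each of the at most $m$ summands, and then use
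\eqref{eq:sigma}:
\[
\log\pi_0(w)-\E\log\pi_S(w)
\le\frac{m\kappa\lambda\|u\|_q^2}{2\sigma^2}
\le\frac{\lambda\eps}{2(1+\lambda)}
=\frac{\lambda\eps+\log\delta}{1+\lambda}.
\]
A weighted geometric mean of two numbers is at most their sum. Hence, at every point,
\[
\pi_0\le(e^\eps\pi_1)^{\frac{\lambda}{1+\lambda}}\,
(\delta\pi_{-\lambda})^{\frac1{1+\lambda}}
\le e^\eps\pi_1+\delta\pi_{-\lambda}.
\]
Integrate over $\Psi^{-1}(\mathcal E)$. The last term contributes at most $\delta$,
because $\pi_{-\lambda}$ is a probability density. Averaging over the conditioned noise
finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}

\begin{proof}
The substitution $z\mapsto\sqrt2\,z$ gives
\[
\E\,e^{\|Z_I\|_+^2/(4\sigma^2)}
=\frac{\int e^{-\|z\|_+^2/(4\sigma^2)}\,dz}{\int e^{-\|z\|_+^2/(2\sigma^2)}\,dz}
=2^{d/2}\le e^d .
\]
Since $\|N_t\|_q^2\le m\sum_{I\in\Pi_t}\|Z_I\|_+^2$, independence gives
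$\E\,e^{\|N_t\|_q^2/(4m\sigma^2)}\le e^{md}$. Now apply Markov's inequality.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mart}}

\begin{proof}
For $k\ge0$, define
\[
V_k(z)=\inf_{w\in\R^d}\Big\{\|z-w\|_q+\sqrt{\|w\|_+^2+k\kappa c^2}\Big\}.
\]
Each $V_k$ is an infimum of functions that are $1$-Lipschitz for $\|\cdot\|_q$, so it is
$1$-Lipschitz. The triangle inequality gives $V_0(z)\ge\|z\|_q$, and the choice $w=0$
gives $V_t(0)\le c\sqrt{\kappa t}$.

Suppose $\E\xi=0$ and $\|\xi\|_q\le c$. For any $w$, use the point $w+\xi$ in the infimum
that defines $V_k(z+\xi)$. By Jensen's inequality and \eqref{eq:pyth},
\[
\E V_k(z+\xi)\le\|z-w\|_q+\sqrt{\E\|w+\xi\|_+^2+k\kappa c^2}
\le\|z-w\|_q+\sqrt{\|w\|_+^2+(k+1)\kappa c^2}.
\]
Thus $\E V_k(z+\xi)\le V_{k+1}(z)$. With $M_i=\xi_1+\dots+\xi_i$, it follows that
$Y_i=V_{t-i}(M_i)$ is a supermartingale. By the Lipschitz property, $Y_i$ lies within $c$
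of $V_{t-i}(M_{i-1})$. Since $Y_t\ge\|M_t\|_q$ and $Y_0\le c\sqrt{\kappa t}$, the claim
follows from \eqref{eq:azuma}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:grad}}

\begin{proof}
The map $e_i(\theta)=\nabla f(\theta,x_i)-\nabla F(\theta)$ is bounded by $G$ and is
$2\beta$-Lipschitz. Put
\[
\xi_i=g_i-(i+1)\nabla F(\theta_i)+i\nabla F(\theta_{i-1})
=e_i(\theta_i)+i\big(e_i(\theta_i)-e_i(\theta_{i-1})\big).
\]
By \eqref{eq:incr}, $\|\xi_i\|_q\le2\beta D+G$. The noise and $x_1,\dots,x_{i-1}$
determine $\theta_{i-1}$ and $\theta_i$, and they are independent of $x_i$. So the
$\xi_i$ are martingale differences. Telescoping gives
\[
(t+1)\big(d_t-\nabla F(\theta_t)\big)=\sum_{i\le t}\xi_i+N_t-\nabla F(\theta_0),
\]
and $\|\nabla F(\theta_0)\|_q\le L$. Apply Lemmas~\ref{lem:noise} and~\ref{lem:mart} with
$y=\Lambda$ for each $t\in[n]$. The total failure probability is at most
$2ne^{-\Lambda}=\alpha$.
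\end{proof}

\subsection{Proof of Theorem~\ref{thm:cvx}}

\begin{proof}
Work on the event of Proposition~\ref{prop:grad}. Write $h_k=F(\theta_k)-F(\theta^*)$ and
$b_k=A/\sqrt k+B/k$. For $k\in[n]$ and $v\in\cC$, we have $\langle d_k,v_k-v\rangle\le0$,
and so $\langle\nabla F(\theta_k),v_k-v\rangle\le D\|d_k-\nabla F(\theta_k)\|_q$. Together
with the smoothness of $F$, this gives
\begin{equation}\label{eq:step}
(k+1)(h_{k+1}-h_k)
\le\langle\nabla F(\theta_k),v_k-\theta_k\rangle+\frac{\beta D^2}{2(k+1)}
\le\langle\nabla F(\theta_k),v-\theta_k\rangle+b_{k+1}.
\end{equation}
For $v=\theta^*$, convexity bounds the last inner product by $-h_k$. Therefore
$(k+1)h_{k+1}\le kh_k+b_{k+1}$. Since $h_1\le LD\le b_1$, we conclude that
$th_t\le b_1+\dots+b_t\le tR_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sc}}

\begin{proof}
Keep the same event and notation, and put $a_k=\gamma\|\nabla F(\theta_k)\|_q$. In
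\eqref{eq:step}, minimize over $v$ in the ball of radius $\gamma$ around $\theta^*$:
\begin{equation}\label{eq:step2}
(k+1)h_{k+1}\le kh_k-a_k+b_{k+1}.
\end{equation}
Strong convexity gives
$h_k\le\max_{r\ge0}\{r\|\nabla F(\theta_k)\|_q-\mu r^2/2\}=a_k^2/(2\mu\gamma^2)$.

Fix $t\in[n]$. Summing \eqref{eq:step2} gives
$a_1+\dots+a_t\le b_1+\dots+b_{t+1}\le2tR_t$. So fewer than $t/2$ indices $k\in[t]$ have
$a_k>4R_t$, and the last $s\in[t]$ with $a_s\le4R_t$ satisfies $s>t/2$. For $k\ge s$ we
then have $b_{k+1}\le2b_t\le2R_t$. By \eqref{eq:step2}, the quantity $kh_k$ grows by at
most $2R_t$ at step $k=s$, and it decreases at every step with $s<k<t$. Hence
\[
th_t\le sh_s+2R_t\le\frac{8tR_t^2}{\mu\gamma^2}+2R_t\le\frac{10tR_t^2}{\mu\gamma^2}.
\]
The last inequality uses $\mu\le\beta$ and $\gamma\le D$, which give
$\mu\gamma^2\le\beta D^2\le tR_t$.
\end{proof}

\end{document}
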